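# Softmax Value Iteration by a Sign Test: A Short Proof and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax value iteration replaces the maximum in the Bellman update by a Boltzmann average. For continuous actions, the main theorem of *Softmax for Continuous Actions: Optimality, MCMC Sampling, and Actor-Free Control* bounds the resulting error by the temperature times a polylogarithm of the inverse volume of near-optimal actions. Its proof estimates the numerator and denominator of the average separately, under a volume-growth assumption. An earlier and shorter route passes through entropy and the log-partition function. We give a proof that needs none of these. Whether a Boltzmann average exceeds a given level depends only on the sign of an integral $\int xe^x$, and the inequality $xe^x\ge-1$ settles that sign in one line. This proves the full theorem with a smaller constant. Using $xe^x\ge-1/e$ instead gives the best constant possible without a growth assumption.

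## 1 Introduction

A softmax policy puts mass on suboptimal actions, so value iteration with softmax targets generally misses the optimal value function. With finitely many actions, the error is controlled by their number (Song et al., 2019; Pan et al., 2019). With continuous actions, it is controlled by the volume of the near-optimal ones. The paper that introduces Deep Decoupled Softmax Q-Learning, cited below as [DDSQ], proves such a guarantee as its Theorem 1, assuming that level sets grow polynomially in volume.

The closest earlier work is Pan et al. (2020). Their Theorems 1 and 2 already yield this guarantee, with a single logarithm and no growth assumption, and their entropy argument is the simplest previous proof we know. We therefore claim no novelty for the single-logarithm bound itself. The contributions are the following.

- **A Sign Test.** In Section 3, we prove Theorem 1 of [DDSQ] by checking that one integral is nonnegative. The only analytic inequality needed is $t\le e^t$, and the partition function is never estimated.

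- **The Sharp Constant.** In Section 4, the same test gives an optimal constant, smaller than the entropy bound. It also allows the volume to be measured on $Q^*$ alone, with no condition on the iterates.

Section 5 compares the proofs and credits the ideas involved. Complete proofs are in Appendix A.

## 2 Preliminaries

**Markov Decision Processes.** Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with rewards in $[0,R_{\max}]$ and $\gamma\in(0,1)$, and put $V_{\max}=R_{\max}/(1-\gamma)$. The optimal value function $Q^*$ takes values in $[0,V_{\max}]$ and satisfies

$$
Q^*(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V^*(s')],\qquad V^*(s)=\sup_{a}Q^*(s,a). \tag{1}
$$

As is implicit in [DDSQ], we take $P$, $R$, $Q^*$ and $V^*$ to be measurable. Suprema need not be attained.

**Softmax Value Iteration.** Fix a temperature $\lambda>0$ and a measurable $Q_0:\mathcal S\times\mathcal A\to[0,V_{\max}]$. The iterates $Q_k=\mathcal T_{\rm soft}^kQ_0$ are given by

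$$
Q_{k+1}(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V_k(s')],\qquad
V_k(s)=\frac{\int_{\mathcal A}Q_k(s,a)\,e^{Q_k(s,a)/\lambda}\,da}{\int_{\mathcal A}e^{Q_k(s,a)/\lambda}\,da}. \tag{2}
$$

They stay in $[0,V_{\max}]$, because $V_k(s)$ is an average of $Q_k(s,\cdot)$ and $R_{\max}+\gamma V_{\max}=V_{\max}$.

## 3 Continuous Softmax Analysis by a Sign Test

We keep the volume functions of [DDSQ], and write $\mathscr L$ for Lebesgue measure.

**Definition 1.** For a bounded measurable $f$ on $\mathcal S\times\mathcal A$, an action $a$ is *$\epsilon$-optimal for $f$ at $s$* if $f(s,a)\ge\sup_{a'}f(s,a')-\epsilon$.

**Definition 2.** Set

$$
\mathrm{Vol}_f(\epsilon)=\inf_{s\in\mathcal S}\mathscr L\{a: a\text{ is $\epsilon$-optimal for $f$ at $s$}\},\qquad
\mathrm{Vol}(\epsilon)=\inf_{k\ge0}\mathrm{Vol}_{Q_k}(\epsilon).
$$

**Assumption 1.** The volume $\|\mathcal A\|=\mathscr L(\mathcal A)$ is positive and finite.

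Positivity is needed for (2) to make sense. Assumption 2 of [DDSQ] further requires that multiplying $\epsilon$ by $\kappa$ enlarge the volume of each $\epsilon$-optimal set of each iterate by at most a polynomially growing factor $g_0(\kappa)$. We do not assume this.

**Theorem 1.** *Under Assumption 1, let*

$$
\kappa=\max\Big\{1,\ \log\frac{\|\mathcal A\|}{\mathrm{Vol}(\lambda)}\Big\},\qquad c=\lambda(1+\kappa).
$$

*Then for every $k\ge0$ and every $(s,a)$,*

$$
-\gamma^kV_{\max}\ \le\ Q^*(s,a)-Q_k(s,a)\ \le\ \gamma^kV_{\max}+\frac{\gamma c}{1-\gamma}. \tag{3}
$$

*In particular,*

$$
\liminf_{k\to\infty}\,(Q^*-Q_k)(s,a)\ge0,\qquad
\limsup_{k\to\infty}\,(Q^*-Q_k)(s,a)\le\frac{\gamma}{1-\gamma}\,\lambda(1+\kappa). \tag{4}
$$

*If $\mathrm{Vol}(\lambda)=0$, the upper bounds are read as $+\infty$.*

This contains both assertions of Theorem 1 of [DDSQ], whose upper bound is $\frac{\gamma}{1-\gamma}O(\lambda\cdot\mathrm{polylog}(\mathrm{Vol}^{-1}(\lambda)))$. It also implies the explicit bound in the proof given there, which has $g_0(\kappa)+e\kappa$ in place of $1+\kappa$. Indeed, when $\mathrm{Vol}(\lambda)>0$, monotonicity of volume forces $g_0(\kappa)\ge1$.

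The proof, in Appendix A.1, measures action values from the level to be certified. Fix a state, and let $x(a)$ be the amount by which $Q_k(s,a)$ exceeds $\sup Q_k(s,\cdot)-c$, in units of $\lambda$. The softmax average reaches that level exactly when $\int xe^x\,da\ge0$. The integrand is at least $e^\kappa$ on the $\lambda$-optimal actions and at least $-1$ elsewhere, so

$$
\int_{\mathcal A}xe^x\,da\ \ge\ \mathrm{Vol}(\lambda)\,e^\kappa-\|\mathcal A\|\ \ge\ 0.
$$

Each average therefore loses at most $c$, and summing the discounted losses gives (3).

## 4 The Sharp Constant and Iterate-Free Volumes

The true minimum of $xe^x$ is $-1/e$, attained at $x=-1$. Using it makes the test exact and identifies the worst case: the near-optimal actions barely qualify, and all other actions lie one temperature unit below the softmax average.

**Theorem 2.** *Under Assumption 1, let $\epsilon\ge0$ and $0<v\le\|\mathcal A\|$. Let $w\ge0$ be the solution of*

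$$
we^{w+1}=\frac{\|\mathcal A\|}{v}-1. \tag{5}
$$

*(i) If $\mathrm{Vol}(\epsilon)\ge v$ or $\mathrm{Vol}_{Q^*}(\epsilon)\ge v$, then (3) holds with $c=\epsilon+\lambda w$.*

*(ii) For $\mathcal A=[0,1]$ and any such $\gamma,\lambda,\epsilon,v$, there are a one-state MDP and a $Q_0$ with $\mathrm{Vol}(\epsilon)=\mathrm{Vol}_{Q^*}(\epsilon)=v$ for which $Q^*-Q_k\to\frac{\gamma}{1-\gamma}(\epsilon+\lambda w)$.*

The proof is in Appendix A.2. The second alternative in (i) concerns only the MDP, so it can be checked without following the iteration.

**Remark 1.** Put $\rho=\|\mathcal A\|/v$. Since $\rho\log\rho\ge\rho-1$, equation (5) gives $w\le\log\rho$, strictly when $\rho>1$. Part (ii) concerns MDPs with no growth condition. It makes no claim of optimality within the smaller class defined by a fixed $g_0$.

## 5 Discussions

**Level Sets, Entropy and Signs: A Comparison.** The proof in [DDSQ] writes the one-step loss as a ratio of Stieltjes integrals. It cuts the numerator into a head and a tail, controls the head by volume growth, and bounds the denominator from below. It then balances these estimates through the choice of the cut.

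Pan et al. (2020) insert log-sum-exp between the maximum and the softmax average. Its distance from the average is identified as an entropy and bounded. Its distance from the maximum is handled by a lower bound on the partition function. When the $\epsilon$-optimal set has volume $v$, the resulting loss is $\epsilon+\lambda(\|\mathcal A\|-1-\log v)$, which becomes $\epsilon+\lambda\log(\|\mathcal A\|/v)$ after normalizing the measure. Huang et al. (2026, Lemma 3.1) also take the entropy route, for smooth functions on a cube.

The entropy route is already short, and Jensen's inequality can condense it further. Even then it needs a convexity inequality and a separate estimate of the partition function. The sign test needs neither, since it only integrates a pointwise bound.

| | [DDSQ] | Entropy route | Sign test |
|---|---|---|---|
| Auxiliary objects | Stieltjes measure of the level sets | log-partition function, entropy | none |
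| Quantities estimated | head, tail, partition function | entropy, partition function | one integral |
| Growth assumption | used | not used | not used |
| Loss divided by $\lambda$, for $\epsilon=\lambda$, $v=\mathrm{Vol}(\lambda)$ | $g_0(\kappa)+e\kappa$ | $1+\log(\Vert\mathcal A\Vert/v)$ | $1+\kappa$, refined to the optimal $1+w$ |

**Origins of the Ingredients.** Replacing a bound on a ratio by a sign condition is the standard device of fractional programming (Dinkelbach, 1967). The scalar bound is used in [DDSQ] in the form $te^{-t/\lambda}\le\lambda/e$, with $t$ measured from the maximum. The simplification here comes from moving that origin to the target level. For $N$ discrete terms, the root of $we^{w+1}=N-1$ appears in the analysis of self-attention by Kim et al. (2021), and (5) is its analogue for volumes. The passage from one step to many is the usual error propagation for approximate value iteration (Bertsekas & Tsitsiklis, 1996), also used by Pan et al. (2020).

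## 6 Conclusion

The suboptimality guarantee for continuous softmax value iteration follows from the fact that $xe^x$ is bounded below, and the exact minimum of $xe^x$ gives the exact worst-case error. Like Theorem 1 of [DDSQ], these results concern exact softmax averages. The sampling results of that paper are separate and are not treated here.

## References

[DDSQ] *Softmax for Continuous Actions: Optimality, MCMC Sampling, and Actor-Free Control.* Anonymous manuscript.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming.* Athena Scientific, 1996.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

K. Huang, L. Kang, H. Shu, and J. Ying. Neural actor–critic learning with minimax critics and reflected Langevin sampling. arXiv:2611.03352, 2026.

H. Kim, G. Papamakarios, and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021. arXiv:2006.04710.

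L. Pan, Q. Cai, Q. Meng, W. Chen, L. Huang, and T.-Y. Liu. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.

L. Pan, Q. Cai, and L. Huang. Softmax deep double deterministic policy gradients. *NeurIPS*, 2020. arXiv:2010.09177.

Z. Song, R. E. Parr, and L. Carin. Revisiting the softmax Bellman operator: New benefits and new perspective. *ICML*, 2019. arXiv:1812.00456.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* For the upper bounds we may assume $\mathrm{Vol}(\lambda)>0$. The argument for the lower bounds does not involve volumes.

**Step 1: The sign test.** Fix $k$ and $s$, and put

$$
M=\sup_aQ_k(s,a),\qquad x(a)=\frac{Q_k(s,a)-(M-c)}{\lambda}.
$$

The softmax density is proportional to $e^{x}$, so $V_k(s)-(M-c)$ is a positive multiple of $\int_{\mathcal A}xe^x\,da$.

The $\lambda$-optimal actions have volume at least $\mathrm{Vol}(\lambda)$. On them $x\ge\kappa\ge1$, so $xe^x\ge e^\kappa$. On the remaining actions $xe^x\ge-1$, because $-x\le e^{-x}$. Hence

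$$
\int_{\mathcal A}xe^x\,da\ \ge\ \mathrm{Vol}(\lambda)\,e^\kappa-\|\mathcal A\|\ \ge\ 0,
$$

that is, $V_k(s)\ge M-c$.

**Step 2: Induction.** Write $d_k=\gamma^kV_{\max}+\gamma c/(1-\gamma)$, so that $d_{k+1}=\gamma(d_k+c)$. Inequality (3) holds for $k=0$ because $Q^*$ and $Q_0$ take values in $[0,V_{\max}]$.

Suppose it holds for $k$. Taking suprema over actions gives $-\gamma^kV_{\max}\le V^*(s)-M\le d_k$. We also have $M-c\le V_k(s)\le M$, by Step 1 and because an average is at most the supremum. Thus, for every $s$,

$$
-\gamma^kV_{\max}\ \le\ V^*(s)-V_k(s)\ \le\ d_k+c. \tag{6}
$$

By (1) and (2), $(Q^*-Q_{k+1})(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V^*(s')-V_k(s')]$. So (6) gives (3) for $k+1$. Letting $k\to\infty$ in (3) gives (4). $\square$

Step 1 treats each state separately, so it also gives the uniform bound for state-dependent temperatures in Corollary 1 of [DDSQ].

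**Corollary 1.** *Suppose (2) uses a measurable temperature $\lambda(s)\in[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$, and define $\mathrm{Vol}$ from the resulting iterates. Then (3) holds with $c=\lambda_{\max}(1+\kappa)$, where $\kappa=\max\{1,\log(\|\mathcal A\|/\mathrm{Vol}(\lambda_{\min}))\}$.*

*Proof.* At state $s$, the $\lambda(s)$-optimal actions have volume at least $\mathrm{Vol}(\lambda_{\min})$. Step 1 at temperature $\lambda(s)$ therefore gives $V_k(s)\ge M-\lambda(s)(1+\kappa)\ge M-c$. Step 2 is unchanged. $\square$

### A.2 Proof of Theorem 2

*Proof.* Throughout, $c=\epsilon+\lambda w$ and $d_k=\gamma^kV_{\max}+\gamma c/(1-\gamma)$.

**Part (i): The bound.** The lower bound in (3) and the case $k=0$ are as before. It remains to derive the upper bound in (6) from the induction hypothesis $Q_k\ge Q^*-d_k$. Fix $s$ and put

$$
b=V^*(s)-d_k-c,\qquad x(a)=\frac{Q_k(s,a)-b}{\lambda},
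$$

$$
G=\{a:x(a)\ge w\}=\{a:Q_k(s,a)\ge V^*(s)-d_k-\epsilon\}.
$$

By the induction hypothesis, $G$ contains every action that is $\epsilon$-optimal for $Q^*$ at $s$. Since $\sup_aQ_k(s,a)\ge V^*(s)-d_k$, it also contains every action that is $\epsilon$-optimal for $Q_k$ at $s$. Either hypothesis of (i) thus gives $\mathscr L(G)\ge v$. Using $xe^x\ge-1/e$ outside $G$, and then (5),

$$
\int_{\mathcal A}xe^x\,da\ \ge\ v\,we^w-\frac{\|\mathcal A\|-v}{e}\ =\ 0.
$$

Hence $V_k(s)\ge b$, which is the upper bound in (6).

**Part (ii): Equality.** Take one state, $\mathcal A=[0,1]$, $R_{\max}=\lambda+c$, and

$$
Q_0(a)=R(a)=
\begin{cases}
\lambda+c,&a=0,\\
\lambda+\lambda w,&0<a\le v,\\
0,&v<a\le1.
\end{cases}
$$

With one state, $Q^*$ and each $Q_k$ differ from $R$ by a constant. Their $\epsilon$-optimal set is therefore $[0,v]$, so $\mathrm{Vol}(\epsilon)=\mathrm{Vol}_{Q^*}(\epsilon)=v$.

The function $x=(R-\lambda)/\lambda$ equals $w$ on $(0,v]$ and $-1$ on $(v,1]$. By (5),

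$$
\int_0^1xe^x\,da=vwe^w-\frac{1-v}{e}=0.
$$

The softmax average of $R$ is thus exactly $\lambda$, while its maximum is $\lambda+c$. Consequently $Q_k=R+t_k$, where $t_0=0$ and $t_{k+1}=\gamma(\lambda+t_k)$, so $t_k\to\gamma\lambda/(1-\gamma)$. On the other hand, $Q^*=R+\gamma(\lambda+c)/(1-\gamma)$. Subtracting gives $Q^*-Q_k\to\gamma c/(1-\gamma)$. $\square$
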